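\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\sgn}{sgn}
\title{The Number of Newton Steps Needed by Semismooth Newton Coordinate Descent for Penalized Huber Loss Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Semismooth Newton coordinate descent (SNCD) replaces each coordinate minimization by a Newton step. We determine how many steps per coordinate are needed for local convergence in elastic-net penalized Huber loss regression. Under strict complementarity, if $k$ residuals of the solution lie at a knot of the loss, then $k+1$ steps suffice and $k$ steps do not. If these observations have joint leverage $h$, the number needed in the worst case is of order $1+\min\{k,\log(1/(1-h))\}$. The exact leverage thresholds for one and two steps are $1/2$ and $0.808\ldots$. One step can also be unstable where a variable enters the model, even for the squared loss. Warm starts do not remove the difficulty: on an open set of data, one-step SNCD is thrown a fixed distance from the solution path on every sufficiently fine grid. Two-step SNCD follows a regular path for almost every data set.
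\end{abstract}

\section{Introduction}

Given responses $y_i$ and covariates $x_i\in\mathbb R^p$, $1\le i\le n$, write $\theta=(\beta_0,\beta)$ and $r_i=y_i-\beta_0-x_i^\top\beta$. Huber loss regression (Huber, 1973) with the elastic-net penalty (Zou and Hastie, 2005) minimizes
\begin{equation}\label{obj}
F(\theta)=\sum_i H(r_i)+\lambda\Big(\alpha\|\beta\|_1+\frac{1-\alpha}{2}\|\beta\|_2^2\Big),
\end{equation}
where $H(t)=t^2/2$ for $|t|\le\gamma$ and $H(t)=\gamma|t|-\gamma^2/2$ otherwise. Throughout, $\lambda,\gamma>0$ and $0<\alpha<1$.

Yi and Huang (2017) introduced SNCD for this problem. It cycles through the coefficients and applies a semismooth Newton step to each coefficient and its subgradient. Both ingredients are reliable. Exact coordinate descent converges globally (Tseng, 2001), and the full semismooth Newton method converges locally (Qi and Sun, 1993). Theorem 2.2 of Yi and Huang asserts local convergence of the combination, and warm starts along a grid of $\lambda$ values supply the initial points. Their argument treats each coordinate problem as solved, whereas their update formulas make one Newton step. This leaves a question: how many steps per coordinate are needed?

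For smooth equations the answer is one. The one-step Gauss--Seidel--Newton method has the same local rate as the method with exact coordinate solves (Ortega and Rheinboldt, 1970, Section 10.3). For nonsmooth strongly monotone equations, Chen (2002) obtained convergence under conditions on a relaxation parameter. Undamped Newton iterations on piecewise linear equations are known to cycle from distant starting points (Ben Gharbia and Gilbert, 2012; Cominetti et al., 2014). In statistics, Kim et al.\ (2025) solve the Huber coordinate problems exactly, and Larsson and Fabricius-Bjerre (2026) compare gradient, Newton and exact updates of the intercept. We know of no result that determines the number of undamped steps needed at a solution where the equations are not differentiable.

For a fixed $\lambda$ such solutions are exceptional, but a solution path passes through one at each breakpoint. Near a breakpoint, the distance to the kink is of the same order as the distance to the solution. Moving the initial point closer then only rescales the iteration.

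We give upper and lower bounds for the number of steps. They agree exactly in terms of the number of kinks, and up to a constant factor when leverage is also taken into account. For one and two steps we find the exact leverage thresholds. Along a generic path the answer is two. The lower bounds rest on a general construction: whenever a single coordinate visit can raise the objective, further predictors can be added that turn the increase into geometric growth.

Section 2 states the local results and Section 3 the pathwise results. Section 4 works through an example with three observations, and Section 5 discusses the scope. The proofs are in the appendices.

\section{SNCD with $m$ Newton Steps}

\subsection{Description}

The objective \eqref{obj} is $n\gamma$ times that of Yi and Huang, with $\lambda$ rescaled. This does not affect the iteration. Put $x_{i0}=1$ and
\[
c_j=\sum_iH'(r_i)x_{ij},\qquad v_j=\sum_i 1\{|r_i|\le\gamma\}x_{ij}^2 .
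\]
The state is $(\theta,s)$, where $s$ estimates a subgradient of $\|\beta\|_1$. The intercept update is $\beta_0\leftarrow\beta_0+c_0/v_0$. For $j\ge1$ there are two updates.
\begin{enumerate}[(a)]
\item If $|\beta_j+s_j|>1$, the \emph{free update} sets $s_j\leftarrow\sgn(\beta_j+s_j)$ and then
\[
\beta_j\leftarrow\beta_j+\frac{c_j-\lambda\alpha s_j-\lambda(1-\alpha)\beta_j}{v_j+\lambda(1-\alpha)} .
\]
\item Otherwise, the \emph{zero update} sets $s_j\leftarrow(c_j+v_j\beta_j)/(\lambda\alpha)$ and then $\beta_j\leftarrow0$.
\end{enumerate}
A \emph{visit} of SNCD($m$) updates one coordinate $m$ times, recomputing the residuals each time. A \emph{sweep} visits $0,1,\dots,p$ in order and costs $O(mnp)$ operations. The iteration displayed by Yi and Huang is SNCD(1).

\subsection{Knots, Ties and Leverage}

Let $(\widehat\theta,\widehat s)$ solve the KKT conditions, with residuals $\widehat r_i$. Define
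\begin{align*}
I&=\{i:|\widehat r_i|<\gamma\},&K&=\{i:|\widehat r_i|=\gamma\},\\
A&=\{j\ge1:\widehat\beta_j\ne0\},&E&=\{j\ge1:\widehat\beta_j=0,\ |\widehat s_j|=1\}.
\end{align*}
We call the elements of $K$ \emph{knots} and those of $E$ \emph{ties}. The solution is \emph{regular} if $I\neq\emptyset$. In that case $F$ is strongly convex near $\widehat\theta$, so the solution is unique.

Let $z_i$ and $e$ be the restrictions of $(1,x_i)$ and $\theta-\widehat\theta$ to the coordinates $\{0\}\cup A\cup E$. Set $a_i=\sgn(\widehat r_i)z_i$ for $i\in K$, and
\begin{gather}
Q=\sum_{i\in I}z_iz_i^\top+\lambda(1-\alpha)\,\mathrm{diag}(0,1,\dots,1),\nonumber\\
\Phi(e)=\frac12e^\top Qe+\frac12\sum_{i\in K}(a_i^\top e)_+^2 .\label{local}
\end{gather}
The \emph{curvature ratio} $\kappa$ and the \emph{leverage} $h$ of the knots are
\[
\kappa=1+\max_{e\ne0}\frac{\sum_{i\in K}(a_i^\top e)^2}{e^\top Qe},\qquad h=1-\frac1\kappa .
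\]
Equivalently, $h$ is the largest eigenvalue of the $K\times K$ block of the hat matrix of the ridge fit to the observations in $I\cup K$. For one knot it is the usual leverage.

\begin{lemma}\label{model}
The following hold near a regular solution.
\begin{enumerate}[(i)]
\item After an update, the new coordinate and its subgradient are within $C\|\theta-\widehat\theta\|$ of their optimal values. Coordinates in $A$ receive only free updates, with $s_j=\widehat s_j$. Coordinates $j\ge1$ outside $A\cup E$ receive only zero updates.
\item Suppose $\beta_j=0$ for $j\notin \{0\}\cup A\cup E$. Intercept updates and free updates are the Newton steps
\[
e_j\leftarrow e_j-\frac{\partial_j\Phi(e)}{Q_{jj}+\sum_{i\in K}a_{ij}^21\{a_i^\top e\ge0\}} .
\]
If also $\widehat s_je_j\ge0$ for $j\in E$, then $F(\theta)-F(\widehat\theta)=\Phi(e)$.
\item In the setting of (ii), let $K=\emptyset$, $j\in E$, $\widehat s_j=1$ and $u=e_j-(Qe)_j/Q_{jj}$. The free update sets $e_j=u$. After either update, the next update of $j$ is free if and only if $u>0$. Two consecutive updates minimize $F$ exactly in coordinate $j$. The case $\widehat s_j=-1$ is symmetric.
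\end{enumerate}
\end{lemma}

\subsection{Convergence}

\begin{definition}
SNCD($m$) is \emph{locally convergent} at a solution if there are $C$ and $q<1$ such that, from every sufficiently close state, $l$ sweeps multiply the distance to $(\widehat\theta,\widehat s)$ by at most $Cq^l$. It is \emph{unstable} if there is $r>0$ such that every neighborhood of the solution contains a nonempty open set of states from which the iterates reach $\|\theta-\widehat\theta\|\ge r$.
\end{definition}

Define
\begin{equation}\label{k2}
\kappa_2=\min_{x>0}\big\{1+x+(1+1/x)^2\big\}=5.219\ldots .
\end{equation}
The minimizer is the real root of $x^3=2x+2$, and $1-1/\kappa_2=0.808\ldots$.

\begin{theorem}\label{pos}
At a regular solution with $k$ knots and no ties, SNCD($m$) is locally convergent in each of the following cases:
\begin{enumerate}[(a)]
\item $m\ge k+1$;
\item $m=1$ and $\kappa<2$, that is, $h<1/2$;
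\item $m=2$ and $\kappa<\kappa_2$;
\item $m\ge2+7\log_2\kappa$.
\end{enumerate}
At a regular solution with ties and no knots, it is locally convergent for $m\ge2$.
\end{theorem}

The next theorem shows that the constants in (a), (b), (c) and the last assertion cannot be improved, and that (d) has the correct order.

\begin{theorem}\label{neg}
Fix $\lambda,\gamma,\alpha$. In each of the following cases there are data with a regular solution of the stated kind at which SNCD($m$) is unstable:
\begin{enumerate}[(a)]
\item any $m\ge1$, with $m$ knots, no ties, and $\kappa$ below any prescribed number greater than $(m+1)2^{m-1}$;
\item $m=2$, with two knots, no ties, and $\kappa$ below any prescribed number greater than $\kappa_2$;
\item $m=1$, with one tie and $|\widehat r_i|<\gamma$ for all $i$.
\end{enumerate}
\end{theorem}

In case (c), $F$ coincides near the solution with the elastic-net penalized least squares objective. The instability arises because the choice between the two updates is based on the previous sweep.

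Let $m^*(k,\bar\kappa)$ be the least $m$ such that SNCD($m'$), for all $m'\ge m$, is locally convergent at every regular solution with no ties, at most $k$ knots and $\kappa<\bar\kappa$. Since $(m+1)2^{m-1}<4^m$, the two theorems give the following.

\begin{corollary}
For $k\ge0$ and $\bar\kappa>1$,
\[
1+\min\{k,\lfloor\log_4\bar\kappa\rfloor\}\le m^*(k,\bar\kappa)\le\min\{k+1,\lceil2+7\log_2\bar\kappa\rceil\}.
\]
Moreover, $m^*(k,\bar\kappa)=k+1$ whenever $\bar\kappa>(k+1)2^{k-1}$.
\end{corollary}

\section{Pathwise Optimization}

Now fix $\gamma$ and $\alpha$, and let $\lambda$ vary. A generic path meets knots and ties one at a time, so two steps are enough whatever the leverage.

\begin{theorem}\label{pathpos}
For Lebesgue-almost every $(X,y)$, the following holds on every compact interval $\Lambda\subset(0,\infty)$ on which the solutions are regular. There is $r>0$ such that, for all $\lambda\in\Lambda$, SNCD(2) converges to the solution from every state within distance $r$ of it. In particular, it converges at every point of every sufficiently fine grid in $\Lambda$ when started within $r/2$ of the solution at the preceding point.
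\end{theorem}

One might hope that a single step is also enough, since a grid will almost never contain a breakpoint. However, the grid has to step across it.

\begin{theorem}\label{pathneg}
For every $\bar h>1/2$ there are $n,p$, a nonempty open set of data $(X,y)$, and $r,\delta_0>0$ with the following property. Each of these data sets has a value $\lambda_*$ at which the solution is regular, with no ties and one knot of leverage less than $\bar h$. Whenever
\[
\lambda'\le\lambda_*<\lambda''<\lambda'+\delta_0,
\]
SNCD(1) for $\lambda'$, started at the exact solution for $\lambda''$, reaches distance at least $r$ from the solution for $\lambda'$.
\end{theorem}

Thus an error of order $\lambda''-\lambda'$ grows to a size that does not depend on the grid. In dynamical systems, a fixed point that is stable on both sides of a switching value and unstable at it is known as a dangerous border collision (Hassouneh et al., 2004).

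\section{A Numerical Example}

Take $\gamma=1$, a small $\lambda>0$, $\eta=\lambda(2-\alpha)$, and
\[
X=\begin{pmatrix}-1&1\\3&7\\3-\eta&7-\eta\end{pmatrix},\qquad
y=\begin{pmatrix}0\\21\\18-4\eta\end{pmatrix}.
\]
The KKT conditions hold at $\widehat\theta=(0,2,2)$, with $\widehat s=(1,1)$ and $\widehat r=(0,1,-2)$. This solution is regular, with one knot and no ties. Put $u=e_0-e_1+e_2$ and $t=e_0+3e_1+7e_2$. Then
\[
r=\big(-u,\ 1-t,\ -2-t+\eta(e_1+e_2)\big),\qquad
\Phi=\tfrac12u^2+\tfrac12t_+^2+\tfrac{\lambda(1-\alpha)}2(e_1^2+e_2^2).
\]
In the limit $\lambda\to0$, the three updates of a sweep of SNCD(1) act on $(u,t)$ by
\[
(0,1)\mapsto(-0.5,\,0.5)\mapsto(-0.3,\,-0.1)\mapsto(0,2).
\]
For this pattern of signs of $t$, the sweep is a linear map of $e$ with eigenvalues $2,1,0$. The eigenvalue $1$ belongs to the line $u=t=0$, and the leading eigenvector is $(-0.5,-0.2,0.3)$. For small $\lambda$ there is therefore a nearby eigenpair $(\varrho,e_\lambda)$ with the same signs.

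Start at $e=3\varrho^{-l}e_\lambda$ and $s=\widehat s$, with $l$ as large as we wish. The first $l$ sweeps make their updates at points with $|u|<1$, $t<2$, $r_3<-1$ and $\beta>0$, where \eqref{local} is exact. They end at $3e_\lambda$. Up to errors that vanish with $\lambda$, the next two updates change the residuals as follows:
\[
(0,-2,-5)\mapsto(2,0,-3)\mapsto(14/9,\ 4/3,\ -5/3).
\]
Now $v_2=0$ and $c_2=1+o(1)$, so $\beta_2$ increases by $(1+o(1))/(\lambda(1-\alpha))$. All residuals fall below $-1$, and the next intercept update has $c_0=-3$ and $v_0=0$.

Hence SNCD(1) breaks down from points arbitrarily close to the solution. The initial level set is arbitrarily small and $|r_1|<\gamma$ throughout it. So Theorem 2.2 of Yi and Huang (2017) does not hold when each displayed update is applied once per sweep. If the updates are instead repeated until the coordinate problem is solved, Theorem \ref{pos} confirms local convergence in the cases it covers and bounds the number of repetitions.

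\section{Discussions}

Repeating each update once at most doubles the cost of a sweep, and it justifies warm starts for almost all data. It needs no line search or sorting. Yi and Huang's smoothed quantile loss is a multiple of $H$ plus a linear function. It has the same local model \eqref{local}, so Theorem \ref{pos} applies to it as well.

The proof of Theorem \ref{pos} uses $\kappa$ only to bound the ratios $1+\sum_{i\in K}a_{ij}^2/Q_{jj}$. For dense designs with many residuals inside $(-\gamma,\gamma)$, these can be much smaller than $\kappa$. Our unstable examples also have strongly correlated predictors. The results are therefore compatible with good performance in simulations. They concern the printed iteration, and we make no claim about the package \texttt{hqreg}.

We have not determined the exact leverage thresholds for $m\ge3$. We have also not treated solutions with both knots and ties, which occur only for a null set of data. Theorem \ref{pathneg} does not describe the iterates after they have left the neighborhood of the path.

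\appendix
\section*{Appendices}

\section{Newton's Method on a Line}

Up to an additive constant, the restriction of $\Phi/Q_{jj}$ to a line in direction $j$ has the form
\begin{equation}\label{line}
f(t)=\frac12(t-c)^2+\frac12\sum_{i=1}^kw_i\big(\sigma_i(t-\xi_i)\big)_+^2,\qquad w_i\ge0,\ \sigma_i=\pm1,
\end{equation}
with $\kappa(f):=1+\sum_iw_i\le\kappa$. Let $\varphi=f'$, and let $t^*$ be its root. The Newton iteration is $t_{i+1}=t_i-\varphi(t_i)/g(t_i)$, where $g=1+g^++g^-$ and
\[
g^+(t)=\sum_{\sigma_i=1}w_i1\{t\ge\xi_i\},\qquad g^-(t)=\sum_{\sigma_i=-1}w_i1\{t\le\xi_i\}.
\]
The function $g^+$ is nondecreasing and $g^-$ is nonincreasing. Write $\Delta_i=|t_{i+1}-t_i|$. We repeatedly use the identity
\begin{equation}\label{id}
\varphi(t)=g(t_i)(t-t_{i+1})+\int_{t_i}^t\big(g(x)-g(t_i)\big)\,dx .
\end{equation}

\begin{lemma}\label{nest}
Until $t^*$ is reached, the iterates on each side of $t^*$ move strictly toward it. Moreover $t_{k+1}=t^*$.
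\end{lemma}

\begin{proof}
Every step points toward $t^*$, so only returns after an overshoot need checking. Suppose $t_i<t^*<t_{i+1}$. For $t\in(t_i,t_{i+1}]$, \eqref{id} gives
\[
\varphi(t)\le g^+(t)(t-t_i)<g(t)(t-t_i).
\]
Thus the Newton step from $t$ ends to the right of $t_i$. In particular, so does the first step that returns to the left of $t^*$. The other side is symmetric.

Each term in \eqref{line} switches on or off once as $t$ increases. The Newton map therefore takes at most $k+1$ values, one of which is $t^*$. Since the iterates are distinct until they reach $t^*$, we have $t_{k+1}=t^*$.
\end{proof}

The next lemma extends a potential argument of Radzik (1992) from convex or concave $\varphi$ to sums of the two.

\begin{lemma}\label{rate}
If $\kappa(f)\le\kappa$, then $|\varphi(t_m)|\le\kappa^62^{1-m}|\varphi(t_0)|$.
\end{lemma}

\begin{proof}
Assume $t_m\ne t^*$. Among $t_0,\dots,t_i$, let $L_i$ be the largest point below $t^*$ and $R_i$ the smallest above it, with the values $-\infty$ and $+\infty$ if there is none. Put
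\[
U_i=1+g^-(L_i),\qquad V_i=1+g^+(R_i),\qquad B_i=1+g^+(L_i)+g^-(R_i).
\]
These lie in $[1,\kappa]$. The first two are nonincreasing and the third is nondecreasing. Let $\Pi_i=\Delta_iU_i^2V_i^2/B_{i+1}$. By symmetry, consider a step from $t_i=L_i$.

If $t_{i+1}<t^*$, then \eqref{id} gives $U_{i+1}\Delta_{i+1}\le|\varphi(t_{i+1})|\le(U_i-U_{i+1})\Delta_i$. Hence $U_{i+1}^2\Delta_{i+1}\le U_i^2\Delta_i/4$ and $\Pi_{i+1}\le\Pi_i/4$.

If $t_{i+1}>t^*$, then $\Delta_{i+1}<\Delta_i$ by Lemma \ref{nest}, so $\Pi_{i+1}\le\Pi_i$. If in addition $t_{i+2}<t^*$, split the integral in \eqref{id} at $t_{i+2}$ to get
\[
g(t_{i+1})\Delta_{i+1}=\varphi(t_{i+1})\le(B_{i+2}-B_{i+1})(\Delta_i-\Delta_{i+1})+\big(g^+(t_{i+1})-g^+(t_i)\big)\Delta_{i+1}.
\]
This rearranges to $\Delta_{i+1}/\Delta_i\le1-B_{i+1}/B_{i+2}$, so again $\Pi_{i+1}\le\Pi_i/4$.

Thus any two consecutive steps divide $\Pi$ by at least $4$, and $\Delta_m\le\kappa^54^{-\lfloor m/2\rfloor}\Delta_0$. Finally, $\Delta_i\le|\varphi(t_i)|\le\kappa\Delta_i$.
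\end{proof}

\begin{lemma}\label{descent}
Let $\kappa(f)\le\kappa$. In each of the cases (a)--(d) of Theorem \ref{pos}, there is $c'>0$, depending only on $\kappa$, such that $f(t_0)-f(t_m)\ge c'(t_0-t^*)^2$.
\end{lemma}

\begin{proof}
Since $1\le g\le\kappa$, we have $f(t)-f(t^*)\ge(t-t^*)^2/2$ and
\[
\varphi(t)^2/(2\kappa)\le f(t)-f(t^*)\le\varphi(t)^2/2 .
\]
Case (a) follows from Lemma \ref{nest}. In case (d), Lemma \ref{rate} gives $f(t_m)-f(t^*)\le(f(t_0)-f(t^*))/4$.

For (b) and (c), assume $t_0<t^*$. As $\Delta_0\ge|t_0-t^*|/\kappa$, a decrease proportional to $\Delta_0^2$ is enough. Let $W=\sup g^+$. A step to the right satisfies
\begin{equation}\label{one}
f(t_{i+1})-f(t_i)\le\tfrac12\big(W-g(t_i)\big)\Delta_i^2,
\end{equation}
because $g\le g(t_i)+W$ along it. Since $W-g(t_0)\le\kappa-2$, this proves (b). For (c) there are two cases.

\emph{Case 1: $t_1\le t^*$.} Put $x=|\varphi(t_1)|/\Delta_0$. By \eqref{id}, $x\le g^-(t_0)$, so $W\le\kappa-1-x$. Strong convexity gives $f(t_0)-f(t_1)\ge(x+\frac12)\Delta_0^2$. Together with \eqref{one},
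\[
2\big(f(t_0)-f(t_2)\big)/\Delta_0^2\ge1+2x-(W-1)_+x^2 .
\]
If $W\le1$, the right side is at least $1$. Otherwise it equals $(1+x)^2-Wx^2$. This is at least $1-\kappa x^2$, and by \eqref{k2} it is also at least $(\kappa_2-\kappa)x^2$. The larger of these two bounds is at least $1-\kappa/\kappa_2$.

\emph{Case 2: $t_1>t^*$.} Translate and rescale so that $t_0=0$ and $t_1=1$, and write $t=t_2<1$. Since $\varphi(1)\le g^+(1)$, we have $t\ge1/\kappa$. Put
\[
d=\frac{f(0)-f(t)}t,\qquad J(x)=\int_0^x\big(g^+-g^+(0)\big).
\]
By \eqref{id}, $\varphi(x)\le g(0)(x-1)+J(x)$ for $x\ge0$. Integrating over $[0,t]$ and using the convexity of $J$ gives $J(t)\ge g(0)(2-t)-2d$. Hence
\[
1+g^+(t)\ge1+\frac{J(t)}t\ge\frac{2-2d}t,\qquad
\varphi(t)\ge g(0)(t-1)+J(t)-g^-(0)\ge1-2d .
\]
Applying \eqref{id} at $t_1$ gives $\varphi(t)\le(g^+(1)-g^+(t))(1-t)$. Therefore
\[
\kappa\ge1+g^+(1)\ge\frac{2-2d}t+\frac{1-2d}{1-t}.
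\]
Since $2/t+1/(1-t)\ge3+2\sqrt2>\kappa_2>\kappa$, this forces $d>0$ and then $2d\ge1-\kappa/\kappa_2$. The decrease $td$ is thus at least $(1-\kappa/\kappa_2)/(2\kappa)$.
\end{proof}

Call $(f,t_0)$ an \emph{$m$-step ascent} if the $\xi_i$ are distinct, none of $t_0,\dots,t_m$ equals any $\xi_i$, and $f(t_m)>f(t_0)$.

\begin{lemma}\label{ascent}
There are $m$-step ascents with $k=m$ and $\kappa(f)$ arbitrarily close to $(m+1)2^{m-1}$. There are two-step ascents with $k=2$ and $\kappa(f)$ arbitrarily close to $\kappa_2$.
\end{lemma}

\begin{proof}
Take $w>m$, a small $\eta>0$, $t_0=0$, and
\[
f(t)=\tfrac12(t-m-1)^2+\tfrac w2(t-\eta)_+^2+\tfrac12\sum_{j=3}^{m+1}w_j(t-j+\eta)_+^2 .
\]
Define $w_j=\varphi(j-1)/(1-\eta)$ successively; the right side involves only earlier weights. The tangent to $\varphi$ at $j$ then vanishes at $j-1$. The iterates are $0,m+1,m,\dots,2$, so $t_m=2$. Also $f(2)-f(0)=w(2-\eta)^2/2-2m$, which is positive for small $\eta$. In the limit $w\to m$, $\eta\to0$, induction gives $\varphi(j)=g(j)=(m+1)2^{j-2}$ for $2\le j\le m+1$. Hence $\kappa(f)=g(m+1)\to(m+1)2^{m-1}$.

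For the second claim, let $x$ attain the minimum in \eqref{k2}. Take $w>(1+1/x)^2$, $t_1=(1+x\eta)/(1+x)$, and
\[
f(t)=\tfrac12(t-1)^2+\tfrac x2(\eta-t)_+^2+\tfrac w2(t-t_1-\eta)_+^2 .
\]
The iterates are $0,t_1,1$. As $\eta\to0$, $2(f(1)-f(0))\to wx^2/(1+x)^2-1>0$.
\end{proof}

\section{Construction of Unstable Data}

Consider a finite sequence of updates, each applying a linear map selected by the signs of some linear forms in the current or earlier states. We call $e^*$ an \emph{expanding vector} if the following two conditions hold.
\begin{itemize}
\item None of the forms vanishes along the trajectory of $e^*$.
\item The product $S$ of the selected maps satisfies $Se^*=\varrho e^*$, where $\varrho>1$ is a simple eigenvalue exceeding the moduli of all the others.
\end{itemize}

\begin{lemma}\label{cone}
Let $e^*$ be an expanding vector. There are an open cone $\mathcal C\ni e^*$, a linear form $\ell$ comparable to the norm on $\mathcal C$, and numbers $\varepsilon>0$ and $\varrho'>1$ with the following property. Perturb the maps and forms by at most $\varepsilon$, and allow each an additive error of at most $\varepsilon\ell(e)$. Then from every $e\in\mathcal C$ the forms have the same signs as from $e^*$, and the final state $e'$ satisfies $e'\in\mathcal C$ and $\ell(e')\ge\varrho'\ell(e)$.
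\end{lemma}

\begin{proof}
Write $e=\ell(e)e^*+e^\perp$, with $e^\perp$ in the invariant complement of $e^*$. Choose a norm on this complement in which $S$ has norm $\varrho_1<\varrho$. Let $\mathcal C=\{\|e^\perp\|<\zeta\ell(e)\}$. For small $\zeta$, and then small $\varepsilon$, the signs are unchanged and $e'=Se+O(\varepsilon)\ell(e)$. So $\ell(e')=(\varrho+O(\varepsilon))\ell(e)$ and $\|e'^\perp\|\le(\varrho_1\zeta+O(\varepsilon))\ell(e)$.
\end{proof}

We look for expanding vectors in an \emph{ideal model}
\begin{equation}\label{ideal}
\tfrac12e_0^2+\Psi\Big(\sum_{j=1}^pe_jd_j\Big),\qquad\Psi(v)=\tfrac12\|v\|^2+\tfrac12\sum_{i=1}^k(b_i^\top v)_+^2,
\end{equation}
where $b_i\in\mathbb R^\nu$ and the $d_j$ are the nonzero columns of a $\nu\times p$ matrix $D$.

\begin{lemma}\label{data}
Fix $\lambda,\gamma,\alpha$, a number $M>0$, an integer $N>k$, and $\pi\in\mathbb R^p$ with all $|\pi_j|\ge\alpha$. There are data with a regular solution that has $k$ knots and satisfies $\alpha\widehat s+(1-\alpha)\widehat\beta=\pi$. Its ties are the $j$ with $|\pi_j|=\alpha$, and $\kappa\le1+\sum_i\|b_i\|^2+k/N$. After rescaling the coordinates, $Q$ and the $a_i$ do not depend on $\pi$, and they converge to those of \eqref{ideal} as $M,N\to\infty$. Also $Q_{0j}=0$ for $j\ge1$.
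\end{lemma}

\begin{proof}
Use the following covariate rows and residuals:
\begin{itemize}
\item the $2\nu$ rows of $MD/\sqrt2$ and $-MD/\sqrt2$, with residual $0$;
\item the $k$ rows $Mb_i^\top D$, with residual $\gamma$;
\item $N$ zero rows, with residual $-k\gamma/N$;
\item two rows $\pm x_*^\top$, with residuals $\pm2\gamma$, where $2\gamma x_*+\gamma MD^\top\sum_ib_i=\lambda\pi$.
\end{itemize}
Set $\widehat\beta_0=0$, $\widehat s_j=\sgn\pi_j$, $\widehat\beta=(\pi-\alpha\widehat s)/(1-\alpha)$ and $y=X\widehat\beta+\widehat r$. Then $c_0=0$ and $c_j=\lambda\pi_j$, which are the KKT conditions.

Coordinate Newton steps commute with rescaling of the coordinates. Multiply $e_0$ by $\sqrt{N+2\nu}$ and $\tilde e=(e_1,\dots,e_p)$ by $M$. In the new variables,
\[
2\Phi=e_0^2+\|D\tilde e\|^2+\frac{\lambda(1-\alpha)}{M^2}\|\tilde e\|^2+\sum_{i=1}^k\Big(b_i^\top D\tilde e+\frac{e_0}{\sqrt{N+2\nu}}\Big)_+^2 .
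\]
The bound on $\kappa$ follows from the Cauchy--Schwarz inequality.
\end{proof}

The next lemma moves a point along a level curve by many short steps, losing almost none of its height. For orthogonal projections this device goes back to von Neumann (1932); see Kopeck\'a and M\"uller (2014) for its use in counterexamples.

\begin{lemma}\label{amplify}
Given an $m$-step ascent with $k$ terms, there is an ideal model with $\nu=2$ and the same $k$ in which one sweep, with $m$ Newton steps per coordinate, has an expanding vector. The number $1+\sum_i\|b_i\|^2$ can be made arbitrarily close to $\kappa(f)$.
\end{lemma}

\begin{proof}
Fix a large $L$. Put $v(t)=(t-c,L)$ and $b_i=\sigma_i\sqrt{w_i}\,(1,(c-\xi_i)/L)$. Then $\Psi(v(t))=f(t)+L^2/2$, and $1+\sum\|b_i\|^2\to\kappa(f)$ as $L\to\infty$. With $d_1=(1,0)$, the visit to coordinate $1$ takes $v(t_0)$ to $v(t_m)$ and raises $\Psi$.

The remaining columns return to the ray through $v(t_0)$. Choose points $u_0=v(t_m),u_1,\dots,u_q=v(t_0)$ on the segment between these two points, with spacing $O(1/q)$ and off the lines $b_i^\top v=0$. Let $G(v)$ be the Hessian of $\Psi$ off these lines, so that $\nabla\Psi(v)=G(v)v$. For $1\le l\le q$ let $d_{l+1}$ be a unit vector orthogonal to
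\[
n_l=\begin{cases}G(u_{l-1})u_l,&m=1,\\ G(u_l)u_l,&m\ge2.\end{cases}
\]
Since $\nabla\Psi$ is Lipschitz, $n_l=\nabla\Psi(u_{l-1})+O(1/q)$ in both cases. The line $u_{l-1}+\mathbb Rd_{l+1}$ meets the ray through $u_l$ at $\mu_lu_l$, where $\mu_l=n_l^\top u_{l-1}/n_l^\top u_l=1+O(1/q)$.

We claim that the visit along $d_{l+1}$ takes $u_{l-1}$ to $\mu_lu_l$. For $m=1$, this point minimizes $v^\top G(u_{l-1})v$ on the line, so it is the Newton iterate. For $m\ge2$, it minimizes $\Psi$ on the line. The Newton iterates stay within $O(1/q)$ of it, and for large $q$ this region meets at most one line $b_i^\top v=0$. By Lemma \ref{nest}, two steps reach the minimizer. The first iterate cannot lie on that line: the quadratic used in the first step has the same gradient as $\Psi$ there, so the iterate would be $\mu_lu_l$.

The displacement $\mu_lu_l-u_{l-1}$ is $O(1/q)$ and orthogonal to $n_l$. Hence $\Psi(\mu_lu_l)=(1+O(q^{-2}))\Psi(u_{l-1})$. Newton steps for $\Psi$ are positively homogeneous, so the whole sweep takes $v(t_0)$ to $\varrho v(t_0)$, where $\varrho=\prod_l\mu_l>0$ and
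\[
\varrho^2=(1+O(1/q))\,\frac{\Psi(v(t_m))}{\Psi(v(t_0))}>1
\]
for large $q$. No update is made on a line $b_i^\top v=0$.

The selected linear map of $\mathbb R^2$ is a product of projections of rank one, so its eigenvalues are $\varrho$ and $0$. The corresponding map of $e$ annihilates $e_0$, is the identity on $\ker D$, and induces the planar map on $\mathbb R^p/\ker D$. Its eigenvalues are therefore $\varrho$, which is simple, together with zeros and ones. The eigenvector $e^*$, scaled so that $D\tilde e^*=v(t_0)$, is expanding and has $e_0^*=0$.
\end{proof}

\section{Proofs}

\subsection*{Proof of Lemma \ref{model}}

The $c_j$ are Lipschitz in $\theta$ and the $v_j$ are bounded. The denominators are bounded below because $I\ne\emptyset$ and $0<\alpha<1$. Moreover $|\widehat\beta_j+\widehat s_j|$ is greater than $1$ on $A$ and less than $1$ outside $A\cup E$. With the KKT conditions, this gives (i).

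For $t>-\gamma$ we have $H(t)=\gamma t-\gamma^2/2+(\gamma-t)_+^2/2$, and there is a symmetric formula for $t<\gamma$. Use these at the knots, and replace $|\beta_j|$ by $\widehat s_j\beta_j$ on $A\cup E$. The linear terms cancel by the KKT conditions, which gives (ii).

In (iii), $Q_{jj}u=c_j+v_j\beta_j-\lambda\alpha$. So the free update gives $(\beta_j,s_j)=(u,1)$, and the zero update gives $(0,1+Q_{jj}u/(\lambda\alpha))$. In both cases $\beta_j+s_j$ is near $1$, and it exceeds $1$ exactly when $u>0$. Since $u$ does not depend on $e_j$, a second consecutive update gives $\beta_j=u_+$, the exact minimizer. \qed

\subsection*{Proof of Theorem \ref{pos}}

We use an error bound argument in the manner of Luo and Tseng (1992). By Lemma \ref{model}, the first two sweeps multiply the initial distance by at most a constant. After them, the coefficients outside $A\cup E$ vanish and $\widehat s_je_j\ge0$ on $E$. From then on we restrict $F$ to the coordinates $\{0\}\cup A\cup E$. Between visits, $F-F(\widehat\theta)=\Phi(e)\asymp\|e\|^2$.

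In a given sweep, let $\theta_j^+$ be the exact coordinate minimizer at the visit to $j$. Let $\delta_j$ be its distance from the value of that coordinate before the visit. The visit lowers $F$ by at least a constant times $\delta_j^2$. This follows from Lemma \ref{descent} when there are no ties. When there are no knots and $m\ge2$, it follows because the visit is exact. In both cases the coordinate moves by at most $C\delta_j$.

The vector $\theta^+$ is thus within $C\|\delta\|$ of the iterate at the start of each visit. The loss has a Lipschitz gradient and the penalty is separable, so $F$ has a subgradient of norm at most $C\|\delta\|$ at $\theta^+$. By strong convexity, $\|\theta^+-\widehat\theta\|\le C\|\delta\|$. Hence $\|e\|\le C\|\delta\|$ at the start of the sweep.

Each sweep therefore multiplies $F-F(\widehat\theta)$ by at most a fixed factor less than one. This keeps the iterates in the region where Lemma \ref{model} applies, and it gives geometric convergence of $\theta$. Convergence of $s$ follows from Lemma \ref{model}(i). \qed

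\subsection*{Proof of Theorem \ref{neg}}

For (a) and (b), apply Lemma \ref{amplify} to the ascents of Lemma \ref{ascent}. Realize the resulting ideal model by Lemma \ref{data}, with all $|\pi_j|>\alpha$ and $M,N$ large. The update maps depend continuously on $Q$ and the $a_i$, because the diagonal of $Q$ is positive in the ideal model. By Lemma \ref{cone}, all small errors in an open cone grow geometrically until they leave a fixed neighborhood of the solution. The initial $s$ only needs to be near $\widehat s$.

For (c), take $\nu=3$ and $k=0$ in \eqref{ideal}. Coordinate $1$ is the tie, with $d_1=(1,0,0)$ and $\widehat s_1=1$. The update of a coordinate $j\ge2$ projects $D\tilde e$ orthogonally onto $d_j^\perp$. Let $T$ be the product of these projections over $j=2,\dots,p$.

We can make $T$ arbitrarily close to $R\oplus0$, where $R$ is the planar rotation through $3\pi/4$ radians. Indeed, let a unit vector turn through a fixed angle, about an axis orthogonal to it, in $q$ equal steps. On its initial orthogonal plane, the product of the successive projections converges to that rotation, because $\cos^q(\phi/q)\to1$ for every $\phi$. Start with $d_2=(0,0,1)$, descend to the equator, travel $135^\circ$ along the equator, and return to the pole. The three rotations compose to $R$ on the horizontal plane.

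Let $v=\sum_{j\ge2}e_jd_j$ at the start of a sweep. In Lemma \ref{model}(iii), $u=-d_1^\top v$. Consider three sweeps in which coordinate $1$ receives a free update, a zero update and a zero update. They give
\[
v'=T\big(v-d_1d_1^\top v\big)+d_1d_1^\top v,\qquad v''=Tv',\qquad v'''=Tv''.
\]
If the first update is free, the algorithm follows this pattern and begins it again provided that
\begin{equation}\label{signs}
d_1^\top v>0,\qquad d_1^\top v'>0,\qquad d_1^\top v''<0 .
\end{equation}
For $T=R\oplus0$, the map $v\mapsto v'''$ is
\[
\begin{pmatrix}0&-1/\sqrt2\\-1&1/\sqrt2\end{pmatrix}\oplus0 .
\]
Its nonzero eigenvalues solve $\sqrt2\,\varrho^2=\varrho+1$. They are $\varrho=1.265\ldots$ and $-0.558\ldots$. The leading eigenvector $v=(1,-\sqrt2\varrho,0)$ gives $v'=(1+\varrho,\varrho,0)$ and $d_1^\top v''=-(1+2\varrho)/\sqrt2$. So \eqref{signs} holds, and these properties persist for a fixed large $q$.

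As in Lemma \ref{amplify}, passing from $v$ to $e$ adds only the eigenvalues $0$ and $1$. We thus have an expanding vector for three sweeps. Apply Lemmas \ref{data} and \ref{cone}, with $\pi_1=\alpha$ and $|\pi_j|>\alpha$ for $j\geq2$. Choose the initial $s_1$ near $1$ with $\beta_1+s_1>1$.

Finally, replace the last two rows in Lemma \ref{data} by $\pm2x_*^\top$, with residuals $\pm\gamma/2$. The KKT conditions still hold, and now all $|\widehat r_i|<\gamma$. Since $k=0$, $x_*$ does not depend on $M$. The rescaled $Q$ changes by $O(M^{-2})$, which Lemma \ref{cone} allows. \qed

\subsection*{Proof of Theorem \ref{pathpos}}

We first show that, for almost all data, $|K|+|E|\le1$ at every regular solution for every $\lambda$. Fix the sets $I\ne\emptyset,K,A,E$, the signs of the residuals outside $I$, and the signs $s_j$ on $A\cup E$. The variables $(X,\lambda,\beta_0,\beta_A,(r_i)_{i\notin K})$ range over an open set of dimension $np+2+|A|+n-|K|$. They satisfy the smooth equations
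\[
\sum_iH'(r_i)=0,\qquad\sum_iH'(r_i)x_{ij}=\lambda\big(\alpha s_j+(1-\alpha)\beta_j\big),\quad j\in A\cup E .
\]
These have linearly independent gradients. The first does not involve $X$ and has derivative $1$ in $r_i$ for $i\in I$. Equation $j$ is the only one involving column $j$, and its gradient in that column is nonzero because its right side is nonzero. The solutions thus form a manifold of dimension $np+n+1-|K|-|E|$. If $|K|+|E|\ge2$, its image under the smooth map to $(X,\,r+\beta_0\mathbf 1+X\beta)$ is a null set. There are finitely many choices of sets and signs.

Now fix data outside these null sets, and fix $\lambda_*\in\Lambda$. For $(\lambda,\theta,s)$ near $(\lambda_*,\widehat\theta(\lambda_*),\widehat s(\lambda_*))$, every visit of SNCD(2) is an exact coordinate minimization. To see this, use the sets defined at $\lambda_*$. For $j\in\{0\}\cup A$, the Newton iterates stay in a region where the restriction of $F$ is, up to scale and a constant, of the form \eqref{line} with $k\le1$. Lemma \ref{nest} then applies. For $j\in E$ there are no knots, and the computation in Lemma \ref{model}(iii) applies with $u=(c_j+v_j\beta_j-\lambda\alpha)/(v_j+\lambda(1-\alpha))$. For the other $j$, both the update and the exact minimizer are zero.

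Near $\widehat\theta(\lambda_*)$, $F$ is strongly convex uniformly for $\lambda$ near $\lambda_*$. So the solution is continuous in $\lambda$. Exact visits do not increase $F$, so iterates started sufficiently close remain in the neighborhood just described. As in the proof of Theorem \ref{pos}, each sweep lowers $F$ by at least a constant times $\|\delta\|^2$, while $\|\theta-\widehat\theta(\lambda)\|\le C\|\delta\|$. Hence $\theta$ converges to the solution, and so does $s$. A finite cover of $\Lambda$ gives a uniform $r$. The last assertion follows from uniform continuity of the path. \qed

\subsection*{Proof of Theorem \ref{pathneg}}

Use the one-step ascent $f(t)=\frac12(t-2)^2+\frac w2(t-\eta)_+^2$ with $w$ slightly above $1$. Apply Lemmas \ref{amplify} and \ref{data} at some value $\lambda_*$, with $L,M,N$ large. There is one knot, with vector $a$ and leverage less than $\bar h$. We work in the rescaled coordinates and will choose $\pi$ last.

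Let $e^\sharp$ be obtained from the expanding vector $e^*$ by adding $\eta$ to coordinate $1$. Then $e_0^\sharp=0$ and $a^\top e^\sharp=0$. Suppose that the first updates of coordinates $0$ and $1$ treat the knot observation as lying outside $[-\gamma,\gamma]$. In the ideal model, the trajectory of $e^\sharp$ then joins that of $e^*$, and the sweep ends at $\varrho e^*$. By continuity and Lemma \ref{cone}, we can fix $M,N$ and $\varepsilon>0$ so that the following holds.

\begin{quote}
$(*)$ Let $(Q',a')$ be within $\varepsilon$ of $(Q,a)$, and let $\|e-e^\sharp\|\le2\varepsilon$ and $|\omega|\le2\varepsilon$. Run one-step sweeps from $e$ on $\frac12e^\top Q'e+\frac12(a'^\top e+\omega)_+^2$, with the first two updates made as above. Then the iterates enter $\mathcal C$ after one sweep and grow geometrically.
\end{quote}
By homogeneity, the conclusion is unchanged when $(e,\omega)$ is multiplied by a positive number.

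Choose $u$ with $\|u-e^\sharp\|<\varepsilon$, $u_0=0$, $-\varepsilon<a^\top u<0$, and $(Qu)_j\ne0$ for all $j\ge1$. This is possible because $Q$ is positive definite and $Q_{0j}=0$. Set $\pi_j=-\rho M(Qu)_j$, with $\rho>0$ so large that all $|\pi_j|>\alpha$. This completes the data.

Let $\bar\theta(\lambda)$ minimize the quadratic obtained from $F$ by freezing the signs of the coefficients and the branch of $H$ for each observation. The knot observation is assigned to the linear branch. Let $\omega(\lambda)$ be $\gamma$ minus its residual at $\bar\theta(\lambda)$. Differentiating the normal equations gives
\[
\frac{d\bar\theta}{d\lambda}(\lambda_*)=-\frac1MQ^{-1}(0,\pi)=\rho u,\qquad
\omega(\lambda_*)=0,\qquad\frac{d\omega}{d\lambda}(\lambda_*)=\rho\,a^\top u<0 .
\]
Both functions are smooth in $\lambda$ and the data. Hence, for all data in a small open set, $\omega$ has a simple zero nearby, which we again call $\lambda_*$. On an interval of fixed length around it,
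\[
\Big\|\frac1\rho\frac{d\bar\theta}{d\lambda}-e^\sharp\Big\|\le2\varepsilon,\qquad-2\varepsilon\le\frac1\rho\frac{d\omega}{d\lambda}<0 .
\]
Shrink the open set and the interval so that the leverage stays below $\bar h$. We may also assume that, in a ball of fixed radius around $\bar\theta(\lambda)$, no coefficient changes sign, no other residual reaches $\pm\gamma$, and the knot residual stays above $-\gamma$.

Let $\delta=\lambda''-\lambda'$ be small. Since $\omega(\lambda'')<0$, the solution for $\lambda''$ is $\bar\theta(\lambda'')$. In the variable $e=\theta-\bar\theta(\lambda')$, the objective for $\lambda'$ equals
\[
\text{constant}+\tfrac12e^\top Q'e+\tfrac12\big(a'^\top e+\omega(\lambda')\big)_+^2
\]
on the ball, where $(Q',a')$ may be assumed to be within $\varepsilon$ of $(Q,a)$. The warm start satisfies $\|e/(\rho\delta)-e^\sharp\|\le2\varepsilon$, and $|\omega(\lambda')|/(\rho\delta)\le2\varepsilon$.

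At the warm start the knot residual exceeds $\gamma$. The first intercept update makes no change, because $c_0=0$ there. So the first two updates are made as in $(*)$, and the iterates grow until they leave the ball. The solution for $\lambda'$ is within $O(\delta)$ of its center, which proves the theorem. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Ben Gharbia, I. and Gilbert, J. C. (2012). Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. \emph{Math. Program.} 134, 349--364.
\item Chen, X. (2002). On convergence of SOR methods for nonsmooth equations. \emph{Numer. Linear Algebra Appl.} 9, 81--92.
\item Cominetti, R., Mascarenhas, W. F. and Silva, P. J. S. (2014). A Newton's method for the continuous quadratic knapsack problem. \emph{Math. Program. Comput.} 6, 151--169.
\item Hassouneh, M. A., Abed, E. H. and Nusse, H. E. (2004). Robust dangerous border-collision bifurcations in piecewise smooth systems. \emph{Phys. Rev. Lett.} 92, 070201.
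\item Huber, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. \emph{Ann. Statist.} 1, 799--821.
\item Kim, Y., Loh, P.-L. and Basu, S. (2025). Exact coordinate descent for high-dimensional regularized Huber regression. Preprint.
\item Kopeck\'a, E. and M\"uller, V. (2014). A product of three projections. \emph{Studia Math.} 223, 175--186.
\item Larsson, J. and Fabricius-Bjerre, F. (2026). How to train your intercept: a comparison of intercept update strategies in coordinate descent. arXiv:2610.18043.
\item Luo, Z.-Q. and Tseng, P. (1992). On the convergence of the coordinate descent method for convex differentiable minimization. \emph{J. Optim. Theory Appl.} 72, 7--35.
\item Ortega, J. M. and Rheinboldt, W. C. (1970). \emph{Iterative Solution of Nonlinear Equations in Several Variables}. Academic Press.
\item Qi, L. and Sun, J. (1993). A nonsmooth version of Newton's method. \emph{Math. Program.} 58, 353--367.
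\item Radzik, T. (1992). Newton's method for fractional combinatorial optimization. \emph{Proc. 33rd IEEE FOCS}, 659--669.
\item Tseng, P. (2001). Convergence of a block coordinate descent method for nondifferentiable minimization. \emph{J. Optim. Theory Appl.} 109, 475--494.
\item von Neumann, J. (1932). \emph{Mathematische Grundlagen der Quantenmechanik}. Springer.
\item Yi, C. and Huang, J. (2017). Semismooth Newton coordinate descent algorithm for elastic-net penalized Huber loss regression and quantile regression. \emph{J. Comput. Graph. Statist.} 26, 547--557. Theorem numbers refer to arXiv:1509.02957.
\item Zou, H. and Hastie, T. (2005). Regularization and variable selection via the elastic net. \emph{J. R. Stat. Soc. B} 67, 301--320.
\end{list}

\end{document}
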